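# Exploiting the random timing of transcript maturation to identify causal interactions between genes without engineered reporters

Claude

*Autonomous unpublished manuscript*

## Abstract

Genes can covary across cells because one regulates the other or because both respond to something unobserved. Joly-Smith et al. showed that an engineered passive copy of a gene can reveal regulation in static snapshots. Their test needs a synthetic construct for each candidate regulator, and it cannot rule an interaction out. We prove that a gene's own immature transcripts can replace the construct when they are compared with mature transcripts of the same age. The central assumptions are that maturation is an unregulated random step and that an idealized metabolic label reports on transcript age. Bursting, feedback, hidden time-varying confounders and non-stationary populations are allowed.

If transcript decay is also unregulated, we obtain an exact covariance invariant. We then prove a converse for first-order maturation, passive precursors, mRNAs that act only through their proteins, and bounded rates that satisfy a mild continuity condition. In this setting, the exact distribution of one snapshot determines which proteins directly regulate which genes in the states that cells visit. No protein is measured, and no genericity or monotonicity assumption is needed. For transcriptional networks of $n$ genes with bounded parameters and total input sensitivities, known constant transcript kinetics, and monotone interactions of strength at least $\kappa$, we show that $O(\kappa^{-4}\log n)$ cells suffice to recover the whole signed network. The results are theoretical and have not been tested experimentally.

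## Introduction

Single-cell sequencing measures thousands of genes in cells that have not been genetically perturbed. Reading regulation from such data is difficult because most of what drives transcription is not measured. Any hidden, fluctuating signal can make two genes covary, and can even make one appear to lead the other.

Joly-Smith et al. [1] addressed this problem with the dual reporter assay [2, 3]. They considered a gene product $X$ and a passive reporter $Y$ with proportional production rates and equal lifetimes. At stationarity, the two have the same normalized covariance with any component $Z$ that neither affects. A violation therefore establishes a causal path, whatever the rest of the cell does. The method leaves two obstacles to mapping natural networks. A matched reporter must be built for every candidate regulator, and a real interaction can leave the invariant intact.

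Other identifiability results restrict the hidden part of the system or require additional structure. Stationary distributions can determine fully observed diffusions when the graph is known and has no two-gene cycles [4, 5]. Latent variables can be handled in linear models with a known graph and observed instruments [6]. Methods for event sequences use an external instrument [7], or linear dynamics with observed surrogates for the hidden processes [8]. Splicing and metabolic labelling add temporal information to snapshots [9, 10] and have been used to infer regulation [11–13], but temporal order alone does not exclude a common cause.

Here we use splicing and labelling to construct a negative control [14]. Consider transcripts of one gene that were made at the same time. Some have matured, while others are still untranslatable precursors. If maturation is unregulated, chance alone decided which are which. Precursors of matched age are then a natural version of the passive reporter of [1].

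We first prove the resulting invariant for genes with unregulated maturation and decay (Theorem 1). Our main result is a converse (Theorem 2). When mRNA acts only through its protein, and under boundedness and continuity conditions, one violation converges to a weighted mean *square* of the regulatory effect, so opposing effects cannot cancel. For monotone transcriptional networks with bounded parameters and known transcript kinetics, the number of cells needed grows only logarithmically with the number of genes (Theorem 3). Finally, under regularity conditions, the rate at which a violation vanishes for short labelling times bounds the distance between components. It equals that distance in strictly monotone production cascades (Theorem 4).

These guarantees concern a mathematical model. We have not shown that its assumptions hold for any particular gene, or that current protocols reach the necessary precision.

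## Results

### Precursors of matched age satisfy a covariance invariant

Cells are collected at time $0$. We describe them during the preceding window $[-1,0]$, whose length sets the unit of time. The vector $\mathbf z(t)$ lists the abundances of finitely many components, which undergo finitely many types of reaction.

Rates may depend on $\mathbf z$ and on an environment $E(t)$, an arbitrary measurable process that is not influenced by these reactions. The path of $E$ and the state $\mathbf z(-1)$ may have any joint distribution. We assume that each rate is bounded in $E$ for fixed $\mathbf z$, and that almost surely only finitely many reactions occur in the window.

A gene of interest has $y$ precursors $Y$ and $x$ mature transcripts $X$. Maturation could be splicing or nuclear export. The reactions that change these two species are

$$
y\xrightarrow{\,R_b(\mathbf z,E)\,}y+b\quad(b=1,\dots,B),\qquad
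(y,x)\xrightarrow{\,\beta y\,}(y-1,x+1),\qquad
x\xrightarrow{\,\gamma x\,}x-1. \tag{1}
$$

Here $\beta,\gamma>0$ are constants unless stated otherwise. The burst rates $R_b$ and the rest of the network are unspecified. We write $R=\sum_b bR_b$ for the transcription rate and $R(t)$ for its value along the trajectory. Angular brackets denote averages over cells, taken at time $0$ when no time is shown.

Following [1], we draw an arrow from one component to another if a reaction that changes the second has a rate that depends on the first. The gene *affects* a further component $Z$ if a directed path leads from $Y$ or $X$ to $Z$.

A transcript of age $s$ is a precursor with probability $u(s)$, and is mature and undegraded with probability $v(s)$, where

$$
u(s)=e^{-\beta s},\qquad v(s)=\int_0^s\beta e^{-\beta(s-a)-\gamma a}\,da .
$$

Put $\rho=v/u$. For a bounded measurable function $\varphi$ of age that vanishes outside $[0,1]$, define in each cell

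$$
x_\varphi=\sum_{\text{mature }m}\varphi(s_m),\qquad
y_\varphi=\sum_{\text{precursors }m}\varphi(s_m)\,\rho(s_m),
$$

where $s_m$ is the age of transcript $m$.

**Theorem 1.** *If the gene does not affect $Z$, then $\langle x_\varphi\,g(z)\rangle=\langle y_\varphi\,g(z)\rangle$ for every function $g$ for which the sums are absolutely integrable. In particular, whenever the normalized covariances are defined,*

$$
\eta_{xz}:=\frac{\operatorname{Cov}(x_\varphi,z)}{\langle x_\varphi\rangle\langle z\rangle}
=\frac{\operatorname{Cov}(y_\varphi,z)}{\langle y_\varphi\rangle\langle z\rangle}=:\eta_{yz}. \tag{2}
$$

*The same holds for non-exponential kinetics, provided each transcript draws its maturation delay and lifetime from one fixed joint distribution with $u(1)>0$, independently of everything else.*

All proofs are given in Materials and Methods. Eq. (2) has the form of the invariant in [1], but both variables belong to the same natural gene and stationarity is not required.

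The function $\rho$ needs no external calibration. Taking $g=1$ shows that it is the ratio of the mean age profiles of mature and precursor transcripts. Independent detection losses with fixed probabilities cancel from Eq. (2).

Matching ages is essential to the argument. The total counts $x$ and $y$ weight past transcription differently, so a fluctuating confounder generally covaries differently with each. This dependence on lifetime was used in [15] to study upstream dynamics.

### Violations measure the effect of a single transcript

Let $G$ be a read-out of the snapshot that does not count the gene's own transcripts. Without any assumption on whether the gene affects $G$, we show that

$$
\langle(x_\varphi-y_\varphi)G\rangle
=\int_0^1\varphi(s)\int_0^s\beta e^{-\beta(s-a)-\gamma a}\,K(s,a)\,da\,ds. \tag{3}
$$

The kernel $K(s,a)$, defined in Eq. (11), compares two interventions on one transcript born at time $-s$. In the first, it matures at time $-a$ and survives until the snapshot. In the second, it remains a precursor. The kernel is the resulting difference in $G$, averaged over cells with weight equal to their transcription rate at time $-s$.

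### Two labelling protocols give access to the invariant

Neither protocol follows cells over time. We assume that the label does not alter any reaction.

**A pulse of random length.** Each cell is labelled for a recorded time $T$ before collection. The time $T$ is uniform on $[0,\tau]$, with $\tau\le1$, and is independent of the cell. Exactly the transcripts younger than $T$ are labelled. Let $x^*$ and $y^*$ be the labelled counts, and put

$$
\omega(T)=\rho(T)-(\tau-T)\rho'(T).
$$

Because $\int_s^\tau\omega=(\tau-s)\rho(s)$, averaging $x^*$ and $\omega(T)y^*$ over $T$ gives $x_\varphi$ and $y_\varphi$ with $\varphi(s)=(1-s/\tau)_+$. In the absence of a causal path, Theorem 1 therefore gives

$$
\langle x^*z\rangle=\langle\omega(T)\,y^*z\rangle. \tag{4}
$$

One such experiment serves all genes. Only the weight $\omega$ is gene-specific.

**A ramp.** The label concentration rises during the window. Given its age $s$, each transcript independently carries a Poisson number of marks with known mean $\ell(s)$. The function $\ell$ decreases continuously and strictly to $\ell(1)=0$, and older transcripts are unmarked. The marks act as noisy timestamps, in the spirit of [16]. They do not date any one molecule exactly, but their distribution determines the joint distribution of all ages within the window.

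### Direct regulation is determined by a single snapshot

We now ask whether the protein $P$ of gene $i$ regulates the transcription of gene $j$, allowing $i=j$. Write $\mathbf 1_P$ for the vector that adds one molecule of $P$, and put

$$
\partial_PR_j=R_j(\mathbf z+\mathbf 1_P,E)-R_j(\mathbf z,E).
$$

We make three assumptions.

1. **Bounded rates.** Both genes obey Eq. (1) with bounded burst rates and constant maturation rates. Their decay rates $\gamma_i,\gamma_j$ may be arbitrary bounded functions of $(\mathbf z,E)$.
2. **Action through the protein.** Protein $P$ is translated at rate $\lambda(\mathbf z,E)\,x_i$, with $\lambda$ bounded. Apart from the explicit linear factors in maturation, decay and translation, no rate depends on $y_i$, $y_j$ or $x_i$.
3. **Continuity at collection.** For each fixed $\mathbf z$, the values of $R_i$, $R_j$ and $\lambda$ at $(\mathbf z,E(t))$ converge in probability to their values at $(\mathbf z,E(0))$ as $t\uparrow0$.

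The third assumption permits jumps at random times and sets no limit on the speed of the confounders.

Let $N_m$ count the transcripts of gene $j$, in either state, with ages in $I_m=((m-1)h,mh]$. Define

$$
G_h=(N_1-N_4)(N_2-N_3).
$$

A constant transcription rate contributes nothing to the mean of $G_h$. A step in the rate during the two middle intervals shifts both factors in the same direction, whether the step is up or down.

**Theorem 2.** *Suppose assumptions 1–3 hold. Form $x_\varphi$ and $y_\varphi$ for gene $i$, with $\varphi$ the indicator of $(4h,5h]$ and with any weight $\rho(s)=\beta_is+O(s^2)$. Then*

$$
\lim_{h\to0}\frac{\langle(x_\varphi-y_\varphi)\,G_h\rangle}{h^5}
=\frac52\,\beta_i\,\big\langle\lambda\,R_i\,(\partial_PR_j)^2\big\rangle. \tag{5}
$$

*The limit is determined by the distribution of one ramp-labelled snapshot of the transcripts of genes $i$ and $j$. It is positive if and only if, in a positive fraction of cells, $\lambda R_i>0$ and one more molecule of $P$ would change the transcription rate of gene $j$.*

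Confounders and indirect paths contribute nothing to the limit, even when they are unobserved.

To state the consequence for whole networks, define a *transcriptional network* to consist of $n$ genes that obey Eq. (1), with bounded burst rates $R_{j,b}(\mathbf p,E)$, together with proteins that obey

$$
p_j\xrightarrow{\,\lambda_j(E)x_j\,}p_j+1,\qquad
p_j\xrightarrow{\,\mu_j(E)p_j\,}p_j-1. \tag{6}
$$

The functions $\lambda_j,\mu_j$ are bounded. We abbreviate $\partial_{P_i}$ to $\partial_i$.

**Corollary.** *Consider a transcriptional network in which all $R_j,\lambda_j,\mu_j$ are strictly positive and assumption 3 holds. The distribution of one ramp-labelled snapshot of the transcripts determines the entire regulatory graph. That is, for every ordered pair $(i,j)$, it determines whether $R_j(\cdot,E(0))$ depends on $p_i$ with positive probability.*

The graph may contain self-loops and cycles, and no exceptional parameter values are excluded.

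For example, let gene $i$ be constitutive and let $R_j=R_0+Ef(p_i)$, where $f$ is non-constant and $|f|<R_0$. Let $E=\pm1$ be a hidden cell type, with both values equally likely. The protein has opposite effects in the two types. At stationarity, the transcripts of $j$ are uncorrelated both with those of $i$ and with an engineered reporter of $i$, so the covariance test of [1] finds nothing. The limit in Eq. (5) is positive.

### The required number of cells grows logarithmically with network size

Theorem 2 concerns exact distributions. For monotone regulation, the simpler pulse protocol gives a guarantee for finite samples. Consider a transcriptional network and put

$$
L_{jk}=\sup_{\mathbf p,E}\sum_b b\,|\partial_kR_{j,b}|.
$$

Assume that one constant $\Lambda\ge1$ bounds the local parameters:

$$
B,\ R_{j,b},\ \gamma_j,\ \mu_j,\ \langle y_j(-1)^2\rangle,\ \sum_kL_{jk}\ \le\ \Lambda,
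\qquad \Lambda^{-1}\le\beta_j,\lambda_j\le\Lambda. \tag{7}
$$

Call the interaction $i\to j$ *absent* if $L_{ji}=0$. Say that it has *sign* $\varepsilon\in\{+1,-1\}$ and *strength at least* $\kappa$ if $\varepsilon\,\partial_iR_j\ge0$ everywhere and

$$
\langle R_i(t)\,|\partial_iR_j(t')|\rangle\ge\kappa\qquad\text{for }-1\le t\le t'\le0.
$$

We use the target's total precursor count as the read-out, as suggested in [13]. In each cell we compute

$$
W_{ij}=x_i^*\,y_j-\omega_i(T)\,y_i^*\,\big(y_j-1_{\{i=j\}}\big).
$$

**Theorem 3.** *Suppose a transcriptional network satisfies Eq. (7), and that the constants $\beta_i,\gamma_i$ are known. Suppose every interaction is either absent or has a sign and strength at least $\kappa\in(0,1]$. There are constants $c,C>0$, depending only on $\Lambda$, with the following property. For $\tau=c\kappa^{1/3}$, $\delta\in(0,1)$ and*

$$
N\ge C\kappa^{-4}\log(2n/\delta)
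$$

*independent cells, thresholding median-of-means estimates of $\langle W_{ij}\rangle$ recovers the presence and sign of all $n^2$ interactions with probability at least $1-\delta$.*

The theorem places no limit on the number of confounders, the genes they influence, or their time dependence.

### The order of a violation reveals distance along a cascade

Simulations in [1] suggested that the size of a violation indicates how far down a cascade a component lies. For labelled precursors there is a rigorous statement of this kind, in terms of an exponent.

We return to a general network containing a gene that obeys Eq. (1) with constant $\beta,\gamma$. If reaction $\alpha$ has rate $r_\alpha$ and changes the state by $\nu_\alpha$, write

$$
\mathcal L_tf(\mathbf z)=\sum_\alpha r_\alpha(\mathbf z,E(t))\,[f(\mathbf z+\nu_\alpha)-f(\mathbf z)].
$$

Then $A_k=\mathcal L_0z_k$ is the net production rate of component $k$.

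**Theorem 4.** *Suppose that only the maturation rate depends on $y$, that all rates are at most a constant times $1+|\mathbf z|$, and that all rates are continuous at collection in the sense of assumption 3. Suppose that $\mathbf z(-1)$ has all moments and that $\langle R\rangle,\langle z\rangle>0$. Let the shortest path from $X$ to a component $Z\ne X,Y$ have $d$ arrows. For the pulse protocol, as $\tau\to0$,*

$$
\eta_{xz}-\eta_{yz}
=\frac{6\,\langle R\;\partial_X\mathcal L_0^dz\rangle}{(d+3)!\,\langle R\rangle\langle z\rangle}\,\tau^d+o(\tau^d). \tag{8}
$$

*Suppose in addition that every reaction carrying an arrow of a shortest path adds one molecule of that arrow's target and changes no other component equally close to $Z$. Then*

$$
\partial_X\mathcal L_0^dz=\sum_{X=k_0\to\cdots\to k_d=Z}\ \prod_{m=1}^d\partial_{k_{m-1}}A_{k_m}.
$$

*If these products are all strictly positive, or all strictly negative, the violation has order exactly $\tau^d$.*

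## Discussion

The insight of [1] is that a passive molecule which shares a gene's input controls for everything upstream of that gene. We have shown that a gene with unregulated transcript processing already produces such molecules. Their kinetics differ from those of the mature transcript, but age information corrects for the difference exactly.

Age information also makes it possible to compare transcripts so young that their influence has had time to travel only a few steps. This separates direct from indirect regulation. It also keeps the statistical problem local, which is why network size enters Theorem 3 only through a logarithm.

### Proposed experimental tests

A first experiment would label wells for randomly assigned durations, collect them together, and sequence them with a protocol that resolves both label and splicing state. Eq. (4) should hold when $Z$ is an externally imposed variable that changes transcription but not processing. It should fail for established monotone targets of a transcription factor when the pulses are short and enough cells are measured. Regulators with few transcripts and short-lived proteins are promising candidates, because the signal is the effect of one molecule.

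### Limitations of this study

Splicing and export can be regulated. If their rates vary with a hidden variable that also influences $Z$, our tests can give false positives. Theorem 2 tolerates regulated decay, but the other theorems do not. The engineered reporters of [1] tolerate certain shared fluctuations in decay, and that analysis includes cell division, which ours does not. The two approaches therefore rest on different assumptions.

Theorem 2 establishes identifiability and gives no bound on sample size. Recovering ages from marks is ill-conditioned, and the signal is of order $h^5$. In that theorem, regulation is direct when the transcription rate depends on the protein count itself. A protein that acts through an explicitly modelled promoter state or complex counts as indirect.

We have not optimized the constants or the exponent of $\kappa$ in Theorem 3, and the required cell numbers may be large. Our labelling models ignore uptake delays and the time taken by elongation.

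## Materials and Methods

### Construction of the process and the insertion formula

We use the standard Poisson embedding [17]. Each reaction, other than maturation and decay of the genes under study, has a *clock*. This is a unit-intensity Poisson process of points $(t,\xi)$ in $[-1,0]\times(0,\infty)$. The reaction fires at $t$ if $\xi$ is at most its rate at $(\mathbf z(t-),E(t))$. When that rate is bounded by $\Lambda$, we call points with $\xi\le\Lambda$ *candidates*.

A point of the clock for bursts of size $b$ carries $b$ independent pairs $(\sigma,\theta)$. These are independent exponential variables with rates $\beta$ and $1$. A transcript matures at age $\sigma$, and decays when the integral of $\gamma$ since maturation reaches $\theta$. Transcripts present at time $-1$ receive fresh variables. All clocks and pairs are independent of each other and of $(E,\mathbf z(-1))$.

We use the Mecke equation [18, Theorems 4.1 and 4.4]. For a Poisson process $\mathcal N$ with $\sigma$-finite intensity $\pi$ and a measurable $f\ge0$,

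$$
\Big\langle\sum_{\text{distinct }q_1,\dots,q_k\in\mathcal N}f(q_1,\dots,q_k;\mathcal N)\Big\rangle
=\int\Big\langle f\Big(q_1,\dots,q_k;\mathcal N+\sum_l\delta_{q_l}\Big)\Big\rangle\,d\pi^k.
$$

It extends to absolutely integrable $f$, and applies conditionally on independent variables.

For $0\le a\le s$, consider the cell driven by the same clocks, with an extra burst of size $b$ at time $-s$. One transcript of this burst is *tagged*. It is a precursor until time $-a$, is mature afterwards, and never decays. For $a=0$ it remains a precursor. Its $b-1$ *siblings* have ordinary random fates.

Let $G^{b,s,a}$ be a read-out $G$ of this cell with the tagged transcript omitted, and let $\Gamma=\int_{-a}^0\gamma\,dt$ along its trajectory. In the original cell, let $G_{\setminus m}$ be the read-out with transcript $m$ omitted.

**Lemma.** *Whenever the sums are absolutely integrable,*

$$
\Big\langle\sum_{\text{mature }m}\varphi(s_m)G_{\setminus m}\Big\rangle
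=\int_0^1\!\varphi(s)\int_0^s\!\beta e^{-\beta(s-a)}\sum_bb\,\big\langle R_b(-s)e^{-\Gamma}G^{b,s,a}\big\rangle\,da\,ds, \tag{9}
$$

$$
\Big\langle\sum_{\text{precursors }m}\varphi(s_m)G_{\setminus m}\Big\rangle
=\int_0^1\!\varphi(s)\,e^{-\beta s}\sum_bb\,\big\langle R_b(-s)G^{b,s,0}\big\rangle\,ds. \tag{10}
$$

*Proof.* Write each left side as a sum over points of the burst clocks, and apply the Mecke equation with $k=1$. A point inserted at $-s$ does not change the earlier trajectory, so it fires exactly when $\xi\le R_b(-s)$. Its consequences do not otherwise depend on $\xi$, and integrating over $\xi$ gives $R_b(-s)$. Its $b$ transcripts are exchangeable, which gives the factor $b$.

The tagged transcript is a precursor at time $0$ exactly when $\sigma>s$. This gives Eq. (10). Until it decays, the cell follows the trajectory in which it never decays. It is therefore mature at time $0$ exactly when $\sigma=s-a$ for some $a\in[0,s]$ and $\theta>\Gamma$. Integrating over $\sigma$ and $\theta$ gives Eq. (9). ∎

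For constant $\gamma$ we have $\Gamma=\gamma a$. Apply Eq. (10) with weight $\varphi\rho$ and subtract it from Eq. (9). Since $\rho u=v$, the result is the right side of Eq. (3), with

$$
K(s,a)=\sum_bb\,\big\langle R_b(-s)\,(G^{b,s,a}-G^{b,s,0})\big\rangle. \tag{11}
$$

### Proof of Theorem 1

The proof is an age-resolved form of the conditioning argument of [1, 3].

Let $U$ be the set of components, other than $X$ and $Y$, that cannot be reached from either. Every reaction that changes a component of $U$ has a rate that depends only on $U$ and $E$. The trajectory of $U$ is thus determined without using the gene's burst clocks.

For $G=g(z)$ with $Z\in U$, it follows that $G^{b,s,a}=G$. The lemma gives

$$
\langle x_\varphi G\rangle=\int_0^1\varphi(s)v(s)\langle R(-s)G\rangle\,ds=\langle y_\varphi G\rangle.
$$

Taking $g=1$ and $g(z)=z$ yields Eq. (2).

For a general distribution of fates, $G$ still does not depend on the inserted fate. Integrating over that fate in the Mecke equation produces $u(s)$ or $v(s)$ by definition, so the same identity holds. ∎

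### The ramp determines the distribution of ages

Condition on the total number of transcripts of each observed gene and state. Within each such class, order the transcripts uniformly at random. The vector of mark counts is then a mixture of products of Poisson distributions.

Its joint factorial moments are the joint moments of $(\ell(s_1),\ell(s_2),\dots)$. This vector lies in a compact cube, so its moments determine its distribution. Since $\ell$ is injective on $[0,1]$, they determine the joint distribution of the ages truncated at $1$.

### Proof of Theorem 2

Write $\beta=\beta_i$ and $G=G_h$. Let $\Lambda$ bound the burst rates, $\lambda$, $\gamma_i$ and $\gamma_j$. Because $s>4h$, neither the tagged transcript nor its siblings are counted in $G$. All error terms below are uniform in $b,s,a,w$.

**Step 1: expansion in the number of extra proteins.** Translation is linear in $x_i$. We may therefore give the tagged transcript its own translation clock without changing any distribution. The candidates of this clock form a Poisson process $\Pi$ on $[-a,0]\times(0,\Lambda]$. By assumption 2, the tagged transcript influences the cell only through $\Pi$.

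Let $G^\emptyset$ be the read-out when $\Pi$ is empty, so that $G^\emptyset=G^{b,s,0}$. Let $G^{w,\xi}$ be the read-out when $\Pi=\{(-w,\xi)\}$.

Let $\bar N_m$ count the candidate transcripts of gene $j$ with ages in $I_m$. In every case,

$$
|G|\le\bar G=(\bar N_1+\bar N_4)(\bar N_2+\bar N_3).
$$

The variable $\bar G$ is independent of $\Pi$. The intervals are disjoint, so $\langle\bar G\rangle=O(h^2)$.

The event $|\Pi|\ge2$ thus contributes $O(h^4)$ to the integrand of Eq. (9). On the event $|\Pi|=1$, replacing the exponential factors by $1$ also costs $O(h^4)$. The lemma now gives

$$
\langle(x_\varphi-y_\varphi)G\rangle
=\int_{4h}^{5h}\sum_bb\Big[\langle R_{i,b}(-s)HG^\emptyset\rangle
+\beta\int_0^s\!\!\int_0^a\!\!\int_0^\Lambda\langle R_{i,b}(-s)G^{w,\xi}\rangle\,d\xi\,dw\,da\Big]ds+O(h^6), \tag{12}
$$

where

$$
H=\int_0^s\beta e^{-\beta(s-a)-\Lambda a-\Gamma}\,da-\rho(s)e^{-\beta s}
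$$

and $\Gamma$ is evaluated with $\Pi$ empty. Both terms of $H$ equal $\beta s+O(h^2)$, so $|H|$ is bounded by a constant times $h^2$.

**Step 2: the rest of the cell is almost frozen.** Let $Q_h$ be the event that the original cell has the following three properties.

- No reaction occurs in $[-5h,0]$.
- No clock has a point in this interval below the supremum, over environments, of its rate at $\mathbf z(0)$ or at $\mathbf z(0)+\mathbf 1_P$.
- For each surviving mature transcript of genes $i$ and $j$, the threshold $\theta$ exceeds its accumulated decay hazard by more than $5h\Lambda$.

Almost surely these properties hold for all small $h$. Hence $\Pr(Q_h)\to1$.

On $Q_h$, insert the tagged burst, at most one point of $\Pi$, and two burst candidates of gene $j$. With probability $1-O(h)$, no untagged inserted transcript matures. In that case the only changes are added precursors, the tagged transcript, and possibly one molecule of $P$. By assumption 2, no other reaction is triggered.

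**Step 3: evaluation of the read-out.** Expand

$$
G=N_1N_2-N_1N_3-N_4N_2+N_4N_3.
$$

Each product is a sum over pairs of distinct burst candidates, so we apply the Mecke equation with $k=2$. The inserted pair ranges over a set of measure $O(h^2)$ and contributes at most $B^2$. The exceptional events of Step 2 therefore cost $o(h^2)$ times the bound on the weight multiplying $G$. Outside these events, that weight does not depend on the inserted pair.

Let $\chi$ be the indicator of $\xi\le\lambda(\mathbf z(0),E(-w))$, and set $\chi=0$ when $\Pi$ is empty. Outside the exceptional events, an inserted candidate of size $b'$ and age $t$ contributes $b'$ transcripts exactly when its height is at most

$$
R_{j,b'}\big(\mathbf z(0)+\chi1_{\{t<w\}}\mathbf 1_P,\ E(-t)\big).
$$

Integrating over heights and summing over sizes gives $R_j$ at the same argument. We may then replace $E(-t)$ by $E(0)$ with mean error $o(1)$. This follows from assumption 3, because the rates are bounded and $\mathbf z(0)$ takes countably many values.

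After integration over ages, each factor $N_m$ has been replaced by

$$
hR_j+\chi\,c_m(w)\,\partial_PR_j,\qquad c_m(w)=|I_m\cap(0,w)|.
$$

The terms $hR_j$ cancel in both differences. Thus $G$ is replaced by $\chi\,\psi(w)(\partial_PR_j)^2$, where

$$
\psi(w)=(c_1-c_4)(c_2-c_3)=h\,(h-|w-2h|)_+ .
$$

For empty $\Pi$ this is zero, so $\langle R_{i,b}(-s)HG^\emptyset\rangle=o(h^4)$. For one point, integrating $\chi$ over $\xi$ and using assumption 3 again gives

$$
\sum_bb\int_0^\Lambda\langle R_{i,b}(-s)G^{w,\xi}\rangle\,d\xi
=\psi(w)\,\langle\lambda R_i(\partial_PR_j)^2\rangle+o(h^2).
$$

**Step 4: integration.** The function $\psi$ is supported on $[h,3h]$, is symmetric about $2h$, and has integral $h^3$. Therefore

$$
\int_{4h}^{5h}\!\int_0^s\!\int_0^a\psi(w)\,dw\,da\,ds=\int_{4h}^{5h}(s-2h)h^3\,ds=\tfrac52h^5.
$$

Substitution into Eq. (12) proves Eq. (5). The integrand on its right side is nonnegative, which gives the criterion for positivity.

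It remains to show that the data determine the limit. The ramp determines the distribution of ages. By the lemma with $G=1$, the mean numbers of precursors and of mature transcripts younger than $h$ are $\langle R_i\rangle h+o(h)$ and $\beta\langle R_i\rangle h^2/2+o(h^2)$. If $\langle R_i\rangle=0$, the limit is zero. Otherwise these means determine $\beta$, and we can use $\rho(s)=\beta s$. ∎

**Proof of the corollary.** Assumptions 1 and 2 hold for every pair of genes. Condition on the environment and the initial state. All rates are strictly positive, so with positive probability each gene makes a mature transcript and the proteins then reach any prescribed counts and stay there. Every $\mathbf p$ thus has positive conditional probability at time $0$.

The right side of Eq. (5) is therefore positive exactly when, for some $\mathbf p$, we have $\partial_iR_j(\mathbf p,E(0))\ne0$ with positive probability. ∎

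### Proof of Theorem 3

Constants $c,C$ depend only on $\Lambda$ and may change between lines. Take $\tau\le1/\Lambda$. Averaging over $T$ and applying the lemma to $G=y_j$ gives

$$
\langle W_{ij}\rangle=\int_0^\tau\Big(1-\frac s\tau\Big)\int_0^s\beta_ie^{-\beta_i(s-a)-\gamma_ia}K(s,a)\,da\,ds. \tag{13}
$$

The term $1_{\{i=j\}}$ in $W_{ij}$ omits the tagged precursor, as the lemma requires.

**Step 1: indirect effects are small.** Fix $b,s,a$. The *reference* cell is the one in which the tagged transcript never matures. In the *perturbed* cell it matures at $-a$. We measure time $t\in[0,a]$ from that moment.

Give the proteins made from the tagged transcript separate clocks, and call their number $q(t)$. This preserves the distribution because the rates in Eq. (6) are linear. Given $E$, the variable $q(t)$ is Poisson with mean between $t/(e\Lambda)$ and $\Lambda t$, and it is independent of the reference cell.

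Use common clocks and fates for everything else. Primes denote counts in the perturbed cell, excluding the tagged transcript and its proteins. Let $D_k(t)$ be the expected number of transcripts of gene $k$ born in exactly one of the two cells by time $t$. Then

$$
\begin{aligned}
D_k(t)&\le\int_0^t\Big(L_{ki}\Lambda t'+\sum_lL_{kl}\langle|p_l'-p_l|\rangle\Big)dt',\\
\langle|x_k'-x_k|\rangle(t)&\le\Lambda\int_0^tD_k(t')\,dt',\\
\langle|p_k'-p_k|\rangle(t)&\le\Lambda\int_0^t\langle|x_k'-x_k|\rangle\,dt'.
\end{aligned}
$$

The first inequality holds because unmatched bursts occur at the absolute difference of the two rates. The second holds because a transcript born at $t'$ has matured by $t$ with probability at most $\Lambda(t-t')$. For the third, unmatched translation occurs at rate at most $\Lambda|x_k'-x_k|$, while unmatched degradation can only reduce $|p_k'-p_k|$.

The function $D=\max_kD_k$ is finite and nondecreasing. Combining the three inequalities gives

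$$
D(t)\le\tfrac12\Lambda^2t^2+\tfrac16\Lambda^3t^3D(t).
$$

Since $\Lambda t\le1$, we obtain $D(t)\le\Lambda^2t^2$. It follows that $\langle|p_k'-p_k|\rangle\le\Lambda^4t^4/12$ for every $k$.

**Step 2: the direct effect.** A precursor of gene $j$ born at time $t$ is still a precursor at the snapshot with probability $e^{-\beta_j(a-t)}$. Hence

$$
K(s,a)=\sum_bb\int_0^ae^{-\beta_j(a-t)}\big\langle R_{i,b}(-s)\,[R_j(\mathbf p'+q\mathbf 1_{P_i})-R_j(\mathbf p)]\big\rangle\,dt.
$$

By Step 1 and $\sum_kL_{jk}\le\Lambda$, replacing $\mathbf p'$ by $\mathbf p$ changes this by at most $Ca^5$. If the interaction is absent, it follows that $|K|\le Ca^5$.

If the interaction has sign $\varepsilon$, monotonicity gives

$$
\varepsilon\,[R_j(\mathbf p+q\mathbf 1_{P_i})-R_j(\mathbf p)]\ge1_{\{q\ge1\}}\,|\partial_iR_j(\mathbf p)|,
$$

and $\Pr(q(t)\ge1\mid E)\ge ct$.

With probability at least $e^{-\Lambda}$, no sibling matures before the snapshot. This event is independent of the original cell. On it, the reference cell has the same proteins as the original cell, so the strength assumption applies. Restricting the nonnegative integrand to this event gives

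$$
\varepsilon K(s,a)\ge c\kappa a^2-Ca^5.
$$

The factor $\beta_ie^{-\beta_i(s-a)-\gamma_ia}$ in Eq. (13) lies between $1/(e\Lambda)$ and $\Lambda$. There are thus constants $c_1,C_1$ such that

$$
|\langle W_{ij}\rangle|\le C_1\tau^7\quad\text{(absent)},\qquad
\varepsilon\langle W_{ij}\rangle\ge c_1\kappa\tau^4-C_1\tau^7\quad\text{(present)}.
$$

Choose $\tau=c\kappa^{1/3}$ small enough that $C_1\tau^3\le c_1\kappa/4$, and put $\Delta=c_1\kappa\tau^4$. Absent interactions then have $|\langle W_{ij}\rangle|\le\Delta/4$. Present interactions have $\varepsilon\langle W_{ij}\rangle\ge3\Delta/4$.

**Step 3: sampling error.** We have $\rho'(s)=\beta e^{(\beta-\gamma)s}$ and $\rho(0)=0$, so $|\omega_i|\le C\tau$.

Let $M_k$ count all candidate transcripts of gene $k$ in the window. Let $\bar y$ count those of gene $i$ in $[-\tau,0]$, and let $\bar x$ count those among them with $\sigma\le\tau$. Then

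$$
|W_{ij}|\le(\bar x+C\tau\bar y)\,(y_j(-1)+M_j),\qquad
\langle\bar x\rangle\le C\tau^2,\qquad\langle\bar y\rangle\le C\tau.
$$

Use $\bar x^2\le\bar xM_i$ and apply the Mecke equation. One inserted point adds at most $B$ transcripts, so

$$
\big\langle\bar x^2(y_j(-1)+M_j)^2\big\rangle
\le\langle\bar x\rangle\big\langle(M_i+B)(y_j(-1)+M_j+B)^2\big\rangle\le C\tau^2.
$$

The same argument for $\bar y$ gives the bound $C\tau$. Hence $\langle W_{ij}^2\rangle\le C\tau^2$.

We finish with the standard median-of-means argument [19]. Split the cells into $k=\lceil8\log(n^2/\delta)\rceil$ groups, each of size at least $C\tau^2/\Delta^2$. By Chebyshev's inequality, each group mean lies within $\Delta/5$ of $\langle W_{ij}\rangle$ with probability at least $3/4$. By Hoeffding's inequality, their median fails to do so with probability at most $e^{-k/8}\le\delta/n^2$.

Declare an interaction present when the median exceeds $\Delta/2$ in absolute value, and give it the sign of the median. A union bound shows that all $n^2$ decisions are correct with probability at least $1-\delta$. Finally, $\tau^2/\Delta^2=C\kappa^{-2}\tau^{-6}=C\kappa^{-4}$. ∎

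### Proof of Theorem 4

Condition on $E$ and omit the tagged transcript from the state. The two cells in Eq. (11) share a state $\mathbf z'$ at time $-a$. Afterwards they have generators $\mathcal L_t$ and $\mathcal L_t^+$. The second is obtained by replacing $x$ with $x+1$ in every rate except the decay of $X$.

Linear growth of the rates and Grönwall's inequality bound all moments throughout the window. Iterating Dynkin's formula gives

$$
\langle z(0)\mid\mathbf z',E\rangle
=\sum_{m=0}^d\ \int_{0>t_1>\dots>t_m>-a}(\mathcal L_{t_m}\cdots\mathcal L_{t_1}z)(\mathbf z')\,dt_1\cdots dt_m
+O\big(a^{d+1}(1+|\mathbf z'|)^{d+2}\big).
$$

The same formula holds with $\mathcal L^+$.

Let $S_m$ be the set of components within $m$ arrows upstream of $Z$. Suppose a function depends only on $S_m$. Then only reactions that change $S_m$ contribute to its image under $\mathcal L_t$, and their rates depend only on $S_{m+1}$. By induction, $f_m=\mathcal L_{t_m}\cdots\mathcal L_{t_1}z$ depends only on $S_m$.

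Since $X\notin S_{d-1}$, the two expansions agree for $m<d$. At order $d$,

$$
(\mathcal L^+_{t_d}-\mathcal L_{t_d})f_{d-1}=\partial_Xf_d.
$$

This function does not depend on $y$, because $Y$ lies at distance $d+1$ from $Z$.

With probability tending to one as $\tau\to0$, the original cell has no reaction in $[-\tau,0]$ and no sibling matures. Then $\mathbf z'$ agrees with $\mathbf z(0)$ except in $y$. At a fixed state, $\partial_Xf_d$ is a polynomial in finitely many rates, each of which converges in probability. The moment bounds give uniform integrability. Therefore, uniformly for $0<a\le s\le\tau$,

$$
K(s,a)=\frac{a^d}{d!}\Big(\langle R\,\partial_X\mathcal L_0^dz\rangle+o(1)\Big).
$$

With $\varphi(s)=(1-s/\tau)_+$, Eqs. (3) and (9) give

$$
\langle(x_\varphi-y_\varphi)z\rangle=\frac{\beta\tau^{d+2}}{(d+3)!}\Big(\langle R\,\partial_X\mathcal L_0^dz\rangle+o(1)\Big),
\qquad
\langle x_\varphi\rangle=\langle y_\varphi\rangle=\frac{\beta\tau^2}{6}\big(\langle R\rangle+o(1)\big).
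$$

Dividing the first expression by $\langle x_\varphi\rangle\langle z\rangle$ proves Eq. (8).

For the path formula, set all $t_m=0$. Let $k$ lie on a shortest path, at distance $m+1$ from $Z$. Since $f_m$ does not depend on $z_k$,

$$
\partial_kf_{m+1}=\sum_\alpha(\partial_kr_\alpha)\,[f_m(\mathbf z+\nu_\alpha)-f_m(\mathbf z)].
$$

A reaction whose rate depends on $z_k$ changes no component at distance less than $m$. By hypothesis, it either leaves $S_m$ unchanged or adds one molecule of a single component $l$ at distance $m$. Thus

$$
\partial_kf_{m+1}=\sum_l(\partial_kA_l)\,\partial_lf_m,
$$

where the sum runs over components at distance $m$. Iterating from $\partial_Zf_0=1$ gives the stated sum. If all its terms have the same strict sign, then $\langle R\rangle>0$ makes the coefficient in Eq. (8) nonzero. ∎
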